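# Optimal Work and Depth for the Proximal Step in Certifying $k$-Sparse GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for certifying optimal $k$-sparse generalized linear models (GLMs) evaluate the proximal operator of a perspective regularizer in every iteration. Liu, Shafiee and Lodi (2025) compute it exactly in $\mathcal O(p\log p)$ time. We determine its sequential and parallel complexity. For every $\ell\ge1$, we give a deterministic exact algorithm with work $\mathcal O(p\lg^{(\ell)}p)$ and depth $\mathcal O(\ell\log p)$, where $\lg^{(\ell)}$ is the $\ell$-fold iterated logarithm. In particular, $\mathcal O(p)$ time suffices. The algorithm applies at every branch-and-bound node and allows a separate box and step size for each coordinate. We then prove that this trade-off is optimal, up to a constant factor in depth, among all randomized algorithms that use real arithmetic and comparisons. Thus the least depth achievable with linear work is $\Theta(\log p\,\log^*p)$.

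## 1. Introduction

Sparse GLMs predict from a few features, which makes them easy to inspect. Given a feature matrix $\boldsymbol X$ with $p$ columns, labels $y$ and a convex loss $f$, the best model with $k$ features solves

$$
\min_{\beta\in\mathbb R^p}\ f(\boldsymbol X\beta,y)+\lambda_2\|\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_\infty\le M,\ \ \|\beta\|_0\le k. \tag{1}
$$

Branch-and-bound (BnB) certifies a solution of (1) by solving a convex relaxation at each node. Liu, Shafiee and Lodi (2025) write the perspective relaxation as $\min_\beta f(\boldsymbol X\beta,y)+2\lambda_2g(\beta)$ and solve it by a proximal gradient method. Their main result (Theorem 3.2 there) evaluates $\operatorname{prox}_{\rho g^*}$ exactly in $\mathcal O(p\log p)$ time, by sorting and then pooling adjacent violators.

The method is intended for parallel hardware, so two costs matter. The *work* is the total number of operations, and the *depth* is the number of parallel steps. The matrix-vector products in an iteration have linear work and logarithmic depth. We ask whether the proximal step can have both.

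We show that it can have either one but not both, and we determine the trade-off. All proofs are in Appendix A.

### 1.1 Contributions

⋄ We reduce the cost of the exact proximal step from $\mathcal O(p\log p)$ to the optimal $\mathcal O(p)$, deterministically and in the worst case. More generally, we achieve work $\mathcal O(p\lg^{(\ell)}p)$ in depth $\mathcal O(\ell\log p)$. This holds at every BnB node, with coordinatewise boxes and step sizes (Theorem 3.1). The same bounds hold for evaluating $g$ (Corollary 3.4).

⋄ We prove that depth $\ell\lfloor\frac12\log p\rfloor$ forces work $\Omega(p\lg^{(\ell)}p)$, for every $\rho$, $M$ and $1\le k\le p/2$ (Theorem 3.5). The bound allows randomization, multiplication, division and arbitrary real constants. It is the main technical contribution.

⋄ We conclude that the optimal depth at linear work is $\Theta(\log p\,\log^*p)$ (Corollary 3.9). The lower bound also covers projection onto the simplex.

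### 1.2 Related Works

**Proximal Operators for Sparse GLMs.** Liu, Lodi and Shafiee (2026) extend the log-linear algorithm to all BnB nodes. Liu and Lodi (2026) batch it on GPUs, again by sorting. For $M=\infty$, the function $g$ is half the squared $k$-support norm (Argyriou et al., 2012). In that case McDonald et al. (2016) reduce the proximal step to a scalar equation, and Beck and Refael (2022) solve such an equation in expected linear time. Lemma 3.2 extends this reduction to boxes.

**Selection and Breakpoint Search.** Our algorithm is built from classical tools. Pruning breakpoints in linear time goes back to Brucker (1984). Choosing pivots by repeatedly sampling sorted blocks follows Cole (1988b). Hayashi et al. (1997) solve the related weighted selection problem with linear work and depth $\mathcal O(\log p\,\log^*p)$. For unweighted selection, Han (2007) removed the factor $\log^*p$. We show that it cannot be removed for the proximal step.

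**Lower Bounds.** Depth lower bounds for arithmetic networks, such as those of Montaña and Pardo (1993), do not use a limit on the work. Here such bounds cannot exceed $\mathcal O(\log p)$. Chan (2010) proves a $\log^*$ lower bound for deterministic, comparison-based streaming selection.

Our proof borrows three general ideas: round-by-round arguments for pointer chasing (Nisan and Wigderson, 1993), inputs with infinitesimals (Erickson, 1999), and Jacobian rank as a measure of information (Abelson, 1980). We know of no earlier superlinear work bound at logarithmic depth for this operator or for simplex projection.

## 2. Problem Formulation

Logarithms are in base 2, and $[p]=\{1,\dots,p\}$. Let $\lg y=\max\{1,\log y\}$, and let $\lg^{(\ell)}$ be its $\ell$-fold iterate, with $\lg^{(0)}y=y$. We write $\log^*p$ for the least $\ell$ with $\lg^{(\ell)}p=1$.

**The operator.** A BnB node fixes $z_j=0$ on a set $\mathcal J_0$ and $z_j=1$ on a disjoint set $\mathcal J_1$. The other coordinates are *free*, and the remaining budget is $\bar k=k-|\mathcal J_1|\ge0$. Let $\mathcal Z$ be the set of $z\in[0,1]^p$ that obey these fixings and satisfy $\mathbf 1^\top z\le k$. For $M_j\in(0,\infty]$, define

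$$
g(\beta)=\min\Big\{\tfrac12\sum_j\beta_j^2/z_j\ :\ z\in\mathcal Z,\ |\beta_j|\le M_jz_j\ \ \forall j\Big\},
$$

with the usual perspective convention at $z_j=0$. The box constraint is omitted when $M_j=\infty$.

Let $H_M(\alpha)$ equal $\alpha^2/2$ for $|\alpha|\le M$ and $M|\alpha|-M^2/2$ otherwise. Maximizing over each $\beta_j$ for fixed $z$, as in Lemma 3.1 of Liu et al. (2025), gives

$$
g^*(\alpha)=\max_{z\in\mathcal Z}\sum_jz_jH_{M_j}(\alpha_j).
$$

Given $\mu\in\mathbb R^p$ and weights $\rho_j>0$, our task is to compute

$$
\alpha^\star=\arg\min_{\alpha}\ \sum_j\frac{(\alpha_j-\mu_j)^2}{2\rho_j}+g^*(\alpha). \tag{2}
$$

By Moreau's decomposition, $\beta_j=(\mu_j-\alpha_j^\star)/\rho_j$ then minimizes $g(\beta)+\frac12\sum_j\rho_j(\beta_j-\mu_j/\rho_j)^2$.

The *standard case* is the root node with $M_j=M$ and $\rho_j=\rho$ for all $j$. In that case $\alpha^\star=\operatorname{prox}_{\rho g^*}(\mu)$ is the operator of Liu et al. (2025).

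**The model.** Our upper bounds hold on an exclusive-read exclusive-write parallel RAM (EREW PRAM) over the reals. Our lower bound holds in the following more permissive model.

An algorithm starts with registers holding $\mu_1,\dots,\mu_p$. In each step it executes a finite list of instructions, chosen as an *arbitrary* function of all earlier test outcomes. An instruction does one of four things:

1. It loads a real constant into a new register.
2. It stores the sum, difference, product or quotient of two existing registers in a new register.
3. It tests whether an existing register is nonnegative.
4. It declares an existing register to be an output coordinate.

Division by zero must not occur. The depth is the maximum number of steps, and the work is the maximum number of instructions. A randomized algorithm is a distribution over deterministic ones.

Addressing, scheduling and all computation on test outcomes are free. The model therefore simulates, with constant overhead, any PRAM that handles reals through $+,-,\times,\div$ and comparisons, even with concurrent reads and writes. It includes the algorithm of Liu et al. (2025).

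## 3. Methodology

We first give the algorithm, then the lower bound, and finally combine the two.

### 3.1 Proximal operator of $g^*$ in linear time

**Theorem 3.1.** *For every $\ell\ge1$, Algorithm 1 solves (2) exactly and deterministically, with work $\mathcal O(p\lg^{(\ell)}p)$ and depth $\mathcal O(\ell\log p)$. Taking $\ell=\log^*p$ gives sequential time $\mathcal O(p)$.*

*If the $M_j$ are all equal, the algorithm uses only $+,-,\times,\div$ and comparisons. Otherwise it also takes at most $2p$ square roots and solves one cubic equation.*

The proof uses two lemmas. The first reduces (2) to a scalar equation. Put

$$
a_j=|\mu_j|,\qquad b_j=\max\Big\{\frac{a_j}{1+\rho_j},\ a_j-\rho_jM_j\Big\},
$$

and let $F$ be the set of free $j$ with $a_j>0$. For $t>0$, define $\eta_j(t)$ as follows.

- If all $M_j$ are equal, then $\eta_j(t)=t$.
- Otherwise, $\eta_j(t)=t$ for $t\le M_j$, and $\eta_j(t)=(t^2+M_j^2)/(2M_j)$ for $t>M_j$.

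In both cases $H_{M_j}(\eta_j(t))$ does not depend on $j$. Set

$$
z_j(t)=\min\Big\{1,\ \frac{(a_j-\eta_j(t))_+}{\rho_j\min\{\eta_j(t),M_j\}}\Big\},\qquad\Phi(t)=\sum_{j\in F}z_j(t). \tag{3}
$$

**Lemma 3.2.** *We have $\alpha_j^\star=\operatorname{sgn}(\mu_j)\nu_j$, where $\nu_j=b_j$ on $\mathcal J_1$ and $\nu_j=a_j$ outside $\mathcal J_1\cup F$. On $F$, we have $\nu_j=a_j$ if $\bar k=0$, and $\nu_j=b_j$ if $|F|\le\bar k$. In the remaining case, $\Phi(t)=\bar k$ has a root, and every root $t$ gives*

$$
\nu_j=\min\{a_j,\max\{b_j,\eta_j(t)\}\}\qquad(j\in F).
$$

The formula for $z_j$ changes only where $\eta_j(t)\in\{b_j,a_j,M_j\}$. Between these points, $z_j$ is a linear combination of the entries of $\psi(t)=(1/t,1,t,t^2)$. Hence

$$
\Phi(t)=\Big(c_0+\sum_{e:\ t_e\le t}c_e\Big)^{\!\top}\psi(t) \tag{4}
$$

for a list of at most $3p$ *breakpoints* $t_e>0$, counted with multiplicity, and vectors $c_e\in\mathbb R^4$. The second lemma shrinks this list by a large factor in logarithmic depth.

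**Lemma 3.3.** *Suppose $\Phi$ is given in the form (4) with $n\ge1$ breakpoints, and let $m\ge2$ be a power of two. With work $\mathcal O(n\log m)$ and depth $\mathcal O(\lg n)$, one can choose pivots among the breakpoints and evaluate $\Phi$ at all of them. Every interval containing no pivot contains at most $4n/m$ breakpoints.*

> **Algorithm 1: Multi-pivot breakpoint search**
>
> 1. If $\bar k=0$ or $|F|\le\bar k$, return the answer given by Lemma 3.2.
> 2. Build the list in (4), and set $(L,U)=(0,\infty)$.
> 3. For $i=1,\dots,\ell$, while the list is nonempty:
>    - Apply Lemma 3.3 with $m$ the least power of two that is at least $16\lg^{(\ell-i)}p$.
>    - Raise $L$ to the largest pivot with $\Phi>\bar k$, if there is one.
>    - Lower $U$ to the smallest pivot with $\Phi\le\bar k$, if there is one.
>    - Add to $c_0$ all listed $c_e$ with $t_e\le L$. Keep only the breakpoints in $(L,U)$.
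> 4. Solve $c_0^\top\psi(t)=\bar k$ on $(L,U]$, and return the answer given by Lemma 3.2.

The same search improves the $\mathcal O(p+p\log k)$ bound for evaluating $g$ in Theorem 3.6 of Liu et al. (2025).

**Corollary 3.4.** *For finite $M_j$, the value $g(\beta)$ can be computed exactly within the bounds of Theorem 3.1, using only arithmetic and comparisons.*

### 3.2 A matching lower bound

**Theorem 3.5.** *There is an absolute constant $p_0$ with the following property. Consider the standard case with $p\ge p_0$, $1\le k\le p/2$, $\rho>0$ and $M\in(0,\infty]$, and let $\ell\ge1$. Suppose a randomized algorithm has depth at most $\ell\lfloor\frac12\log p\rfloor$ and, for every $\mu$, returns $\operatorname{prox}_{\rho g^*}(\mu)$ with probability at least $1/3$. Then its work is at least*

$$
2^{-14}\,p\,\lg^{(\ell)}p .
$$

The idea is to give the root of $\Phi(t)=k$ random digits $i_1,\dots,i_\ell$ at ever finer scales. The digits after $i_h$ are masked by a long sum of input coordinates, and $i_h$ determines which coordinates enter that sum. Preparing the sum in advance for many values of $i_h$ takes too many tests. Computing it after $i_h$ is known takes $\Omega(\log p)$ further steps.

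**The hard inputs.** Let $\sigma(t)=t+\rho\min\{t,M\}$. Put $\theta_0=2M$, or $\theta_0=1$ if $M=\infty$, so that $\sigma$ is affine near $\theta_0$. The construction uses integers $m_h,q_h$, fixed in Appendix A.8, and small scales $\varepsilon_h>0$, for $h\in[\ell]$.

A *cluster of level $h$* is a string $v\in[m_1-1]\times\dots\times[m_{h-1}-1]$. The only cluster of level 1 is the empty string. Each cluster of level $h$ owns a fixed set $J_v$ of $m_hq_h$ coordinates, and all these sets are disjoint.

Independently in each cluster, assign labels in $[m_h]$ to the coordinates, uniformly at random subject to each label being used $q_h$ times. For a coordinate $j$ with label $s$, draw $x_j$ independently and uniformly from $(s-1,s)$. Independently of $x$, draw $i=(i_1,\dots,i_\ell)$ uniformly from $\prod_h[m_h-1]$. Set

$$
\mu_j=\theta_0+\sum_{r<h}\varepsilon_rv_r+\varepsilon_hx_j\qquad(j\in J_v,\ v\text{ of level }h), \tag{5}
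$$

$$
\theta=\theta_0+\sum_{r=1}^{\ell}\varepsilon_ri_r,\qquad K=\sigma(\theta)-\sum_v\sum_{j\in J_v}(\mu_j-\theta)_+ . \tag{6}
$$

One further coordinate of $\mu$ equals $K$, another $k-1$ equal $\sigma(\theta_0)+1$, and the rest are zero. Only $K$ depends on $i$. We will see that the correct output in the coordinate holding $K$ is $\theta$.

For $s\in[m_h-1]$, let $u_v^s\in\{0,1\}^{J_v}$ be the indicator vector of $\{j\in J_v:x_j>s\}$.

**Stable functions.** We first run the algorithm over the ordered field $\mathbb R(\varepsilon_1,\dots,\varepsilon_\ell)$, in which each $\varepsilon_h$ is a positive infinitesimal relative to $\mathbb R(\varepsilon_1,\dots,\varepsilon_{h-1})$. We return to real inputs at the end of the proof.

Let $\Bbbk\subset\mathbb R$ be a countable field containing $\rho$, $\theta_0$ and the constants of the algorithm. Almost surely the $x_j$ are algebraically independent over $\Bbbk$, and we assume this throughout. Introduce indeterminates $X_j$ for the $x_j$ and $Y$ for $K$.

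Fix a level $h$. Regard a nonzero $P\in\Bbbk[X,\varepsilon,Y]$ as a polynomial in $\varepsilon_{h+1},\dots,\varepsilon_\ell$. Let $|P|$ be its largest monomial in the order of the field, and let

$$
\operatorname{in}(P)\in\Bbbk[X,\varepsilon_1,\dots,\varepsilon_h,Y]
$$

be the coefficient of that monomial. Both maps are multiplicative, and we put $|0|=0$. For $h=\ell$, we have $|P|=1$ and $\operatorname{in}(P)=P$.

Let $\Lambda=Y-K'$ with $K'\in\Bbbk[X,\varepsilon_1,\dots,\varepsilon_h]$. A rational function is *$\Lambda$-stable* if it is zero, or if it can be written as $P_1/P_2$ with $\Lambda\nmid\operatorname{in}(P_1)$ and $\Lambda\nmid\operatorname{in}(P_2)$.

Once the signs in (6) are resolved, $K$ is a polynomial in $x$ and $\varepsilon$ that is affine in $\varepsilon$. Obtain $K_h$ from it by replacing $x$ with $X$ and setting $\varepsilon_{h+1}=\dots=\varepsilon_\ell=0$. Put $\Lambda_h=Y-K_h$.

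The first lemma shows that testing a stable function reveals nothing about the later digits.

**Lemma 3.6.** *Let $v=(i_1,\dots,i_{h-1})$ and $u=u_v^{i_h}$.*

*(a) The polynomial $\Lambda_h$ depends only on $x$ and $i_1,\dots,i_h$. Moreover, $\partial\Lambda_h/\partial X_j=\varepsilon_hu_j$ for $j\in J_v$.*

*(b) A nonzero $\Lambda_h$-stable function has a well-defined nonzero value at $X=x$, $Y=K$. The sign of this value does not depend on $i_{h+1},\dots,i_\ell$.*

The second lemma shows that a few registers can produce an unstable function for only a few vectors $u$, however the registers are combined.

**Lemma 3.7.** *Fix a level $h$ and a set $J$ of cluster coordinates. Let $\varphi_1,\dots,\varphi_S\in\Bbbk(X,\varepsilon,Y)$ be quotients of polynomials of degree at most $\Delta$ in $Y$, where $S,\Delta\ge1$. There is a family $\mathcal F\subseteq\{0,1\}^J$ with*

$$
|\mathcal F|\le2^{S+3}pS\Delta
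$$

*and the following property. Let $\Lambda=Y-K'$ be as above, and suppose that $\partial\Lambda/\partial X_j=\varepsilon_hu_j$ for all $j\in J$, where $u\in\{0,1\}^J\setminus\mathcal F$. Then every element of $\Bbbk(\varepsilon,\varphi_1,\dots,\varphi_S)$ is $\Lambda$-stable.*

The third lemma shows that a small family rarely contains many of the vectors $u_v^s$.

**Lemma 3.8.** *Let $v$ have level $h$, and write $m=m_h$ and $q=q_h$. Fix $\mathcal F\subseteq\{0,1\}^{J_v}$ with $|\mathcal F|\le2^q$, and let $t\in[m-1]$. The probability that $\mathcal F$ contains at least $t$ of $u_v^1,\dots,u_v^{m-1}$ is at most $(15m/t^2)^{tq}$.*

This probability is small enough for a union bound over all sequences of test outcomes. Theorem 3.5 then follows by treating one level for every $\lfloor\frac12\log p\rfloor$ steps.

### 3.3 The optimal trade-off

**Corollary 3.9.** *Fix a sufficiently large constant $C$. In the standard case with $1\le k\le p/2$ and $1\le\ell\le\log^*p$, the least depth achievable with work at most $Cp\lg^{(\ell)}p$ is $\Theta(\ell\log p)$. This holds for both deterministic and randomized algorithms. In particular, the least depth at linear work is $\Theta(\log p\,\log^*p)$.*

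*Projection onto the unit simplex with linear work also requires depth $\Omega(\log p\,\log^*p)$.*

By Markov's inequality and truncation, the asymptotic lower bounds also hold for expected work and expected depth when the success probability is at least $2/3$.

For comparison, hard thresholding to $k$ coordinates and evaluating $g^*$ require only selection and sums. By Han (2007), both take linear work and depth $\mathcal O(\log p)$. At linear work, the proximal step of the convex relaxation therefore needs asymptotically more depth than projection onto the nonconvex set of $k$-sparse vectors.

## 4. Conclusion

The exact proximal step for the perspective relaxation of (1) takes $\Theta(p)$ sequential time. Reducing its work to order $p\lg^{(\ell)}p$ costs depth $\Theta(\ell\log p)$, for every $\ell\le\log^*p$.

The lower bound concerns exact computation with $+,-,\times,\div$ and comparisons, and its inputs have widely separated scales. It does not cover approximate evaluation or algorithms that inspect the bits of fixed-precision numbers. We have not measured running times.

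## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

For $j\in F$, the function $z_j$ is continuous and nonincreasing. It equals 1 near $t=0$ and 0 for large $t$. So a root exists when $0<\bar k<|F|$.

Define $z\in\mathcal Z$ to be 1 on $\mathcal J_1$ and 0 outside $\mathcal J_1\cup F$. On $F$, let it be $0$, $1$ or $z_j(t)$ in the three cases of the lemma, respectively. Put $\alpha_j=\operatorname{sgn}(\mu_j)\nu_j$ and

$$
\mathcal L(\alpha,z)=\sum_j\frac{(\alpha_j-\mu_j)^2}{2\rho_j}+\sum_jz_jH_{M_j}(\alpha_j).
$$

The number $b_j$ solves $b_j+\rho_j\min\{b_j,M_j\}=a_j$. Hence $z_j(t)=1$ exactly when $\eta_j(t)\le b_j$, and $z_j(t)=0$ exactly when $\eta_j(t)\ge a_j$. In every case,

$$
\nu_j+\rho_jz_j\min\{\nu_j,M_j\}=a_j .
$$

This is the stationarity condition in $\alpha_j$, so $\alpha$ minimizes $\mathcal L(\cdot,z)$.

We next show that $z$ maximizes $\mathcal L(\alpha,\cdot)$ over $\mathcal Z$. Free coordinates outside $F$ have $\alpha_j=0$, so the claim is immediate in the first two cases.

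In the third case, let $\lambda>0$ be the common value of $H_{M_j}(\eta_j(t))$. For $j\in F$, $z_j>0$ implies $H_{M_j}(\nu_j)\ge\lambda$, and $z_j<1$ implies $H_{M_j}(\nu_j)\le\lambda$. Thus every $z'\in\mathcal Z$ satisfies

$$
\sum_{j\in F}(z_j'-z_j)H_{M_j}(\nu_j)\le\lambda\sum_{j\in F}(z_j'-z_j)\le0 .
$$

So $(\alpha,z)$ is a saddle point, and $\alpha$ solves (2). ∎

### A.2 Proof of Lemma 3.3

We use the theorem of Cole (1988a) that $N$ numbers can be sorted on an EREW PRAM with work $\mathcal O(N\log N)$ and depth $\mathcal O(\log N)$. Prefix sums, copying and compaction take linear work and logarithmic depth.

**Choosing the pivots.** Pad the list with copies of one breakpoint until its length is a power of two, less than $2n$. Call the result $L_1$. The copies are used only for choosing pivots. Put $s_1=2m$ and $s_{r+1}=s_r^2$.

While $|L_r|\ge s_r^2$, cut $L_r$ into blocks of length $s_r^2$ and sort each block. Keep the entries of ranks $s_r,2s_r,\dots,s_r^2$ in each block, and let these form $L_{r+1}$.

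Sort the final list $L_{\rm end}$. If it has at most $m$ entries, make them all pivots. Otherwise take the entries whose ranks are multiples of $|L_{\rm end}|/m$.

If an interval contains $c$ kept entries of a block, it contains fewer than $(c+1)s_r$ entries of that block. So its share of $L_r$ exceeds its share of $L_{r+1}$ by at most $1/s_r$. An interval with no pivot has share at most $1/m$ of $L_{\rm end}$. Its share of $L_1$ is therefore at most $1/m+\sum_r1/s_r\le2/m$, which gives the bound $4n/m$.

Stage $r$, including the final sort, has work $\mathcal O(|L_r|\log s_r)$. Consecutive terms have ratio $2/s_r\le1/2$, so the total is $\mathcal O(n\log m)$. Within the loop, $\log s_r$ doubles at each stage and $s_r^2\le2n$. The total depth is therefore $\mathcal O(\lg n)$.

**Evaluating $\Phi$.** Let $m'\le\min\{m,2n\}$ be the number of pivots. Cut the original list into $\lceil n/m'\rceil$ blocks of size at most $m'$. Sort each block together with a copy of the pivots, placing pivots last in ties.

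Prefix sums of the $c_e$ give the contribution of each block to (4) at each pivot. Summing over the blocks finishes the evaluation, with work $\mathcal O(n\log m)$ and depth $\mathcal O(\lg n)$. ∎

### A.3 Proof of Theorem 3.1

Assume $0<\bar k<|F|$, and let $t^\star=\min\{t>0:\Phi(t)\le\bar k\}$. By monotonicity, the algorithm maintains $L<t^\star\le U$. It also maintains (4) on $(L,U)$.

Put $B_i=\lg^{(\ell-i)}p$, and let $n_i$ be the length of the list after round $i$. Then $n_0\le3p$, and Lemma 3.3 gives $n_i\le n_{i-1}/(4B_i)$. Since $B_\ell=p$, the list is empty at the end.

By continuity, $\Phi=c_0^\top\psi$ on $(L,U]$. This rational function is nonincreasing there. It is not constant, because $\Phi>\bar k$ to the left of $t^\star$ and $\Phi(t^\star)=\bar k$. So $t^\star$ is the unique solution in step 4, and Lemma 3.2 proves correctness.

Round $i$ has work $\mathcal O(n_{i-1}\lg B_i)=\mathcal O(n_{i-1}B_{i-1})$. For $i=1$ this is $\mathcal O(p\lg^{(\ell)}p)$. For $i\ge2$,

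$$
n_{i-1}B_{i-1}\le n_{i-2}/4\le3p/4^{i-1},
$$

so the later rounds cost $\mathcal O(p)$ in total. Each round has depth $\mathcal O(\log p)$. The remaining steps have linear work and logarithmic depth.

If all $M_j$ equal $M$, the breakpoints are the numbers $a_j$, $b_j$ and, when it is finite, $M$. The final interval lies on one side of $M$, so the final equation is linear in $t$ or in $1/t$. Otherwise, the breakpoints are $\sqrt{2H_{M_j}(a_j)}$, $\sqrt{2H_{M_j}(b_j)}$ and the finite $M_j$. Multiplying the final equation by $t$ then gives an equation of degree at most three. ∎

### A.4 Proof of Corollary 3.4

The value $g(\beta)$ is finite exactly when $\beta$ vanishes on $\mathcal J_0$, all $|\beta_j|\le M_j$, and $\sum_{j\text{ free}}|\beta_j|/M_j\le\bar k$. Assume these conditions hold. If at most $\bar k$ free coordinates are nonzero, then $g(\beta)=\frac12\|\beta\|_2^2$.

Otherwise, for each nonzero free coordinate put

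$$
z_j(t)=\min\{1,\ |\beta_j|/\min\{t,M_j\}\}.
$$

This minimizes $\beta_j^2/(2z)+t^2z/2$ over $z\in[|\beta_j|/M_j,1]$. By Lagrangian sufficiency, $z(t)$ attains $g(\beta)$ whenever $\sum_jz_j(t)=\bar k$.

The sum is continuous, nonincreasing and of the form (4). It exceeds $\bar k$ near 0 and is at most $\bar k$ for large $t$. The search of Algorithm 1 therefore applies, and its final equation is linear in $1/t$. ∎

### A.5 Proof of Lemma 3.6

(a) For a cluster coordinate $j$, the difference $\mu_j-\theta$ is a linear form in $\varepsilon_1,\dots,\varepsilon_\ell$. Its first $h$ coefficients do not involve $i_{h+1},\dots,i_\ell$. If they all vanish, then $j$ contributes nothing to $K_h$. Otherwise they determine the sign of $\mu_j-\theta$, and hence the contribution of $j$.

The contribution of $\sigma(\theta)$ also depends only on $i_1,\dots,i_h$. This proves the first claim. For $j\in J_v$, the leading term of $\mu_j-\theta$ is $\varepsilon_h(x_j-i_h)$, which gives the derivative.

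(b) Suppose $\Lambda_h\nmid\operatorname{in}(P)$. Then $\operatorname{in}(P)|_{Y=K_h}$ is a nonzero polynomial. It remains nonzero at $X=x$ by algebraic independence.

Every term of $K-K_h|_{X=x}$ contains one of $\varepsilon_{h+1},\dots,\varepsilon_\ell$. Hence

$$
P(x,\varepsilon,K)=|P|\cdot\operatorname{in}(P)\big|_{Y=K_h,\,X=x}+(\text{terms with smaller monomials in }\varepsilon_{h+1},\dots,\varepsilon_\ell).
$$

The first term determines the sign, and by (a) it does not depend on the later digits. Apply this to the numerator and the denominator. ∎

### A.6 Proof of Lemma 3.7

**Step 1: Directions that preserve the registers.** Write $\varphi_r=P_r/Q_r$ and $\partial_j=\partial/\partial X_j$. Form the $S\times|J|$ polynomial matrix

$$
G_{rj}=Q_r\,\partial_jP_r-P_r\,\partial_jQ_r .
$$

Let $s\le S$ be its rank, and choose $s$ independent rows. Among the $s\times s$ minors of these rows, choose $\delta$ with $|\delta|$ largest, and let $\Pi$ be its set of columns. If $s=0$, take $\delta=1$ and $\Pi=\emptyset$.

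For each $j\in J\setminus\Pi$, Cramer's rule gives a vector $w^j\in\ker G$ supported on $\Pi\cup\{j\}$. It has $w^j_j=\delta$, and its entries on $\Pi$ are $s\times s$ minors of the chosen rows, up to sign. Thus every entry satisfies $|w^j_e|\le|\delta|$ and has degree at most $2S\Delta$ in $Y$.

Let $\bar w^j$ be the vector of coefficients of the monomial $|\delta|$ in $w^j$. Then

$$
u^\top\bar w^j=u_j\operatorname{in}(\delta)+\sum_{e\in\Pi}u_e\bar w^j_e . \tag{7}
$$

**Step 2: The family.** Put $u\in\{0,1\}^J$ in $\mathcal F$ in either of the following cases.

⋄ The polynomial (7) vanishes for every $j\in J\setminus\Pi$. Such a $u$ is determined by its entries on $\Pi$, so there are at most $2^S$ of them.

⋄ Some nonzero polynomial of the form (7), for any binary vector and any $j$, has a factor $\Lambda=Y-K'$ with $\partial_e\Lambda=\varepsilon_hu_e$ for all $e\in J$. There are at most $2^{S+1}p$ polynomials of the form (7). Each nonzero one has at most $2S\Delta$ factors that are monic and linear in $Y$, and each factor determines at most one $u$.

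This gives the stated bound on $|\mathcal F|$.

**Step 3: Stability.** Let $\Lambda$ and $u\notin\mathcal F$ be as in the lemma. There is a $j$ with $u^\top\bar w^j\ne0$, and for this $j$ we have $\Lambda\nmid u^\top\bar w^j$. Define the derivations

$$
D=\sum_{e\in J}w^j_e\,\partial_e,\qquad\bar D=\sum_{e\in J}\bar w^j_e\,\partial_e .
$$

Since $\Lambda$ is prime, it does not divide $\bar D\Lambda=\varepsilon_hu^\top\bar w^j$. Since $Gw^j=0$, the derivation $D$ annihilates every $\varphi_r$. Hence it annihilates all of $\Bbbk(\varepsilon,\varphi_1,\dots,\varphi_S)$.

Write a nonzero element of this field in lowest terms as $P/Q$. Then $Q\,DP=P\,DQ$, so $DP=RP$ for some polynomial $R$. From $|DP|\le|\delta||P|$ we get $|R|\le|\delta|$. Comparing the coefficients of $|\delta||P|$ gives

$$
\bar D(\operatorname{in}P)=\bar R\,\operatorname{in}P, \tag{8}
$$

where $\bar R$ is the coefficient of $|\delta|$ in $R$.

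We finish with the classical argument for factors of invariant (Darboux) polynomials. Suppose $\operatorname{in}P=\Lambda^cV$ with $c\ge1$ and $\Lambda\nmid V$. The left side of (8) is

$$
c\Lambda^{c-1}V\,\bar D\Lambda+\Lambda^c\,\bar DV,
$$

which is not divisible by $\Lambda^c$. The right side is divisible by $\Lambda^c$, a contradiction. So $\Lambda\nmid\operatorname{in}P$, and the same argument applies to $Q$. ∎

### A.7 Proof of Lemma 3.8

Fix $0=s_0<s_1<\dots<s_t\le m-1$. Condition on $u_v^{s_1},\dots,u_v^{s_{r-1}}$. The support of $u_v^{s_r}$ is then a uniformly random subset of size $(m-s_r)q$ in a known set of size $(m-s_{r-1})q$. The number of possibilities is at least

$$
\binom{(m-s_{r-1})q}{q}\ge(m-s_{r-1})^q\ge(t-r+2)^q .
$$

So all $t$ vectors lie in $\mathcal F$ with probability at most $(2^t/(t+1)!)^q\le(2e/t)^{tq}$.

There are at most $(em/t)^t\le(em/t)^{tq}$ choices of $s_1,\dots,s_t$. The union bound and $2e^2<15$ finish the proof. ∎

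### A.8 Proof of Theorem 3.5

Suppose the work $W$ is less than $2^{-14}p\lg^{(\ell)}p$. Declaring the outputs already requires $W\ge p$.

**Step 1: Parameters.** Put

$$
n=\lfloor p/2\rfloor,\qquad\omega=\lceil W/n\rceil,\qquad d=\lfloor\tfrac12\log p\rfloor,\qquad S=2^d\le\sqrt p .
$$

Starting from $T_0=1$, define

$$
\log m_h=2^{2h+6}\omega T_{h-1},\quad T_h=T_{h-1}m_h,\quad q_h=\Big\lfloor\frac{n}{2^hT_h}\Big\rfloor,\quad\gamma_h=2^{-h-3},\quad t_h=\gamma_hm_h .
$$

Level $h$ uses at most $T_hq_h\le n/2^h$ coordinates. Since $n+k\le p$, the instance fits in dimension $p$.

Let $A_h=2^{2h+9}\omega T_h$. Then $A_0=512\omega$ and

$$
A_h=4A_{h-1}2^{A_{h-1}/2}\le2^{A_{h-1}} .
$$

We also have $\omega\le6W/p$, and $\lg(y/4)\ge\frac14\lg y$ for all $y>0$. Therefore

$$
\lg^{(\ell)}A_\ell\le512\omega<\tfrac14\lg^{(\ell)}p\le\lg^{(\ell)}(p^{1/4}),
$$

so $A_\ell<p^{1/4}$. For $p\ge p_0$, it follows that

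$$
\ell\le\log p,\qquad p+W\le p^2,\qquad q_h\ge p^{2/3},\qquad m_hq_h\ge\frac{n}{2^{h+1}T_{h-1}} . \tag{9}
$$

Together with the definition of $m_h$, this gives

$$
15m_h/t_h^2\le m_h^{-1/2},\qquad\tfrac12t_hq_h\log m_h\ge2\omega n\ge W+n . \tag{10}
$$

**Step 2: The correct answer.** The sum in (6) is positive and infinitesimal. Evaluate (3) at $t=\theta$. The $k-1$ large coordinates have $z_j=1$. The cluster coordinates have

$$
z_j=\frac{(\mu_j-\theta)_+}{\rho\min\{\theta,M\}} .
$$

By (6), the coordinate holding $K$ has $z$-value equal to 1 minus the sum of the cluster values. This number lies in $(0,1)$, and $\Phi(\theta)=k$.

These statements rest on finitely many inequalities. For any real $\varepsilon$ satisfying those inequalities, Lemma 3.2 shows that the correct output in the coordinate holding $K$ is $\theta$.

**Step 3: Formal runs.** Fix the random choices of the algorithm. We use the following transfer fact. Finitely many elements of $\mathbb R(\varepsilon)$ eventually take their formal signs at real $\varepsilon$, in the iterated limit that sends first $\varepsilon_\ell$, then $\varepsilon_{\ell-1}$, and finally $\varepsilon_1$ to $0^+$.

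So every finite part of a run over $\mathbb R(\varepsilon)$ is also part of a real run. It therefore obeys the work and depth bounds and never divides by zero. Pad the run with empty steps to length $\ell d$.

Let $\tau_h$ be the string of test outcomes in the first $hd$ steps, with $\tau_0$ empty. It takes fewer than $2^{W+1}$ values, and it determines the instructions executed in those steps.

Replace $x_j$ by $X_j$ in (5), and replace the input $K$ by $Y$. Then $\tau_h$ assigns to each register an element of $\Bbbk(X,\varepsilon,Y)$, with no further dependence on $x$ or $i$. The actual content of the register is the value of this element at $X=x$, $Y=K$. By induction on the steps, each register is a quotient of polynomials of degree at most $\Delta=2^{\ell d}$ in $Y$.

Let $v$ be a cluster of level $h$, and let $\tau$ be a possible value of $\tau_{h-1}$. Apply Lemma 3.7 with $J=J_v$ to every $S$-tuple of registers present after $(h-1)d$ steps. Let $\mathcal F(\tau,v)$ be the union of the resulting families. It is determined by $\tau$ and $v$. By (9), for $p\ge p_0$,

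$$
|\mathcal F(\tau,v)|\le p^{2S}\,2^{S+3}pS\,2^{\ell d}\le2^{p^{2/3}}\le2^{q_h}. \tag{11}
$$

**Step 4: Later digits remain hidden.** Say that level $h$ is *missed* if

$$
u_v^{i_h}\notin\mathcal F(\tau_{h-1},v),\qquad\text{where }v=(i_1,\dots,i_{h-1}).
$$

Let $E_h$ be the event that levels $1,\dots,h$ are all missed. The event $E_0$ always holds.

Every arithmetic instruction has two operands. So a register present after $hd$ steps lies in the field generated over $\Bbbk$ by at most $2^d=S$ registers present after $(h-1)d$ steps. On $E_h$, Lemmas 3.6(a) and 3.7 show that every such register is $\Lambda_h$-stable.

Suppose $E_h$ holds for $(x,i)$, and let $i'$ agree with $i$ in its first $h$ entries. The two inputs have the same $\Lambda_h$. By Lemma 3.6(b) and induction on the steps, the two runs have the same instructions and test outcomes for $hd$ steps. Thus they have the same $\tau_h$, and $E_h$ also holds for $(x,i')$.

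Consequently, the event $E_h$ is determined by $x$ and $i_1,\dots,i_h$. On this event, $\tau_h$ is determined by the same data.

**Step 5: All levels are missed with probability at least $3/4$.** Call a cluster $v$ of level $h$ *exposed* if, for some $\tau$, the family $\mathcal F(\tau,v)$ contains at least $t_h$ of the vectors $u_v^s$. This event depends only on $x$. By Lemma 3.8, (10) and (11), its probability is at most

$$
2^{W+1}m_h^{-t_hq_h/2}\le2^{1-n}\le\gamma_h .
$$

Since $i$ is independent of $x$, the cluster $(i_1,\dots,i_{h-1})$ is exposed with probability at most $\gamma_h$.

Now condition on values of $x$ and $i_1,\dots,i_{h-1}$ for which $E_{h-1}$ holds and this cluster is not exposed. By Step 4, $\tau_{h-1}$ is fixed, while $i_h$ is still uniform on $[m_h-1]$. So level $h$ fails to be missed with conditional probability at most $(t_h-1)/(m_h-1)\le\gamma_h$. Hence

$$
\Pr[E_\ell]\ge1-2\sum_{h\ge1}\gamma_h=\tfrac34 .
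$$

**Step 6: On $E_\ell$, the output is wrong.** Let $\varphi$ be the formal expression of the output in the coordinate holding $K$. It lies in the field generated over $\Bbbk$ by $Y$ and the formal expressions (5).

These generators, together with $\varepsilon_1,\dots,\varepsilon_\ell$, generate $\Bbbk(X,\varepsilon,Y)$. Their number equals its transcendence degree, so they are algebraically independent. Since $\theta$ is a nonconstant element of $\Bbbk[\varepsilon]$, we have $\varphi-\theta\ne0$.

The element $\varphi-\theta$ lies in a field $\Bbbk(\varepsilon,\varphi_1,\dots,\varphi_S)$, where the $\varphi_r$ are registers present after $(\ell-1)d$ steps. On $E_\ell$, it is $\Lambda_\ell$-stable by Lemma 3.7. By Lemma 3.6(b), its value is nonzero. So the output differs from $\theta$.

**Step 7: Return to real inputs.** For real $\varepsilon_h\in\{1/2,1/3,\dots\}$, let $I(\varepsilon)$ be the indicator that the algorithm fails on the input (5)–(6). On $E_\ell$, Steps 2 and 6 and the transfer fact give

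$$
\liminf_{\varepsilon_1\to0}\cdots\liminf_{\varepsilon_\ell\to0}I(\varepsilon)=1 .
$$

Take expectations over $x$, $i$ and the random choices of the algorithm. Applying Fatou's lemma $\ell$ times shows that the same iterated limit inferior of $\mathbb E\,I(\varepsilon)$ is at least $3/4$.

So $\mathbb E\,I(\varepsilon)>2/3$ for some real $\varepsilon$. The algorithm then fails with probability greater than $2/3$ on some real input, a contradiction. ∎

### A.9 Proof of Corollary 3.9

The upper bound is Theorem 3.1.

For the lower bound, note that $\ell\le\log^*p$ implies

$$
\lg^{(r-1)}p=2^{\lg^{(r)}p}\ge\tfrac32\lg^{(r)}p\qquad(1\le r<\ell).
$$

So there is an integer $c=c(C)$ such that $\lg^{(\ell-c)}p>2^{14}C\lg^{(\ell)}p$ whenever $\ell>c$. By Theorem 3.5, the depth then exceeds $(\ell-c)\lfloor\frac12\log p\rfloor$. This settles the case $\ell\ge2c$.

For $\ell<2c$, it suffices to show that depth $\log p$ is always necessary. Near $\mu=\mathbf 1$, Lemma 3.2 shows that every output coordinate equals the solution $t$ of

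$$
pt+k\rho\min\{t,M\}=\sum_j\mu_j .
$$

This solution is strictly increasing in each $\mu_j$. At depth less than $\log p$, each of the finitely many output expressions of a deterministic algorithm omits some input coordinate. It therefore agrees with $t$ only on a null set. Averaging gives the same conclusion for randomized algorithms.

Finally, take $k=\rho=M=1$ in the hard inputs. Then $\sum_{j=1}^p(\mu_j-\theta)_+=1$, so the projection of $\mu$ onto the unit simplex has coordinates $(\mu_j-\theta)_+$. One subtraction from $K$ recovers $\theta$. The proof of Theorem 3.5 uses only this output, so the asymptotic lower bound applies to simplex projection. ∎
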